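# Nearly Optimal Normal Approximation for Censored Quantile Regression at a Single Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limit theorems for censored quantile regression at a single level do not say how accurate the normal approximation is. We determine the best attainable accuracy, up to logarithmic factors. Suppose that the $d$ covariates have a bounded density and a finite second moment. Suppose also that the conditional distribution function of the survival time is Hölder smooth of order $s>d/2$ in the covariates, and of order $r>1$ in time near the quantile. The censoring law is arbitrary, apart from conditional independence and an identifiability condition. We construct a randomized root-$n$ consistent estimator that, given its estimated covariance, is centered normal up to a total variation error $n^{1/2-s/d}+n^{1/2-r/2}$ times a power of $\log n$. This is below the Berry–Esseen order when $s>d$ and $r>2$. The estimator is semiparametrically efficient if the upper endpoint of the censoring law almost surely differs from the quantile. Over Hölder classes of sufficiently large radius, no uniformly root-$n$ consistent estimator achieves a better power of $n$.

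**Key Words:** Berry–Esseen bound; Minimax lower bound; Quantile regression; Random censoring; Semiparametric efficiency; Total variation.

## 1 Introduction

Let $T_i$ be a survival time, possibly transformed, and let $C_i$ be a censoring time. The covariate vector is $x_i=(1,z_i^T)^T\in\mathbb R^p$, where $z_i\in\mathbb R^d$ and $p=d+1$. The data are $n$ independent, identically distributed triples $(x_i,Y_i,\delta_i)$ with
$$Y_i=\min(T_i,C_i),\qquad \delta_i=1\{T_i\le C_i\}.\tag{1}$$
Write $F(t|z)=P(T\le t\mid z)$. For one fixed level $\tau\in(0,1)$, we study the coefficient $\beta_0$ in the model
$$F(x^T\beta_0\mid z)=\tau .\tag{2}$$

Early methods needed observed censoring times (Powell, 1986) or censoring unrelated to the covariates (Ying, Jung and Wei, 1995). Portnoy (2003) and Peng and Huang (2008) allowed $T$ and $C$ to be independent only given $z$, but required the lower quantiles to be linear as well. So does the later work of He, Pan, Tan and Zhou (2022).

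Wang and Wang (2009) removed this global linearity by redistributing censored mass with a local Kaplan–Meier estimator. Their main result, Theorem 2, states that $n^{1/2}(\hat\beta-\beta_0)$ has a normal limit when the survival and censoring laws both have bounded densities and are twice differentiable in the covariate. Their bandwidth conditions and expansions are those for one continuous covariate. The theorem gives no rate of approximation, and inference rests on a bootstrap supported by simulation. Leng and Tong (2013) proved a related limit theorem, also for one covariate. De Backer, El Ghouch and Van Keilegom (2019) proposed an adapted loss function. Both papers estimate a smooth censoring law.

More is known about accuracy when there is no censoring. Portnoy (2012) approximated the density of a regression quantile by a normal density with error $n^{-1/2}(\log n)^{3/2}$, and obtained coverage error $n^{-2/3}\log n$ for two-sided intervals. Horowitz (1998) obtained bootstrap refinements by smoothing. Chernozhukov, Hansen and Jansson (2009) gave exact tests based on the residual signs, which censoring hides. For means, Ramdas and Martinez-Taboada (2026) combine finite-sample validity with Gaussian efficiency. We know of no result that identifies the best possible normal approximation in model (2).

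This paper shows that the answer, up to logarithms, is
$$n^{1/2-s/d}+n^{1/2-r/2}.\tag{3}$$
Here $s>d/2$ and $r>1$ are the smoothness orders of $F$ in $z$ and in $t$; the full assumptions are A1–A4 in Section 3.1. The result strengthens the limit theorem of Wang and Wang (2009) in three ways. First, we construct a randomized estimator for which convergence in distribution is replaced by a uniform total variation bound of order (3), covariance estimation included. Second, the censoring law may have atoms and may depend on $z$ in any measurable way, every dimension $d<2s$ is allowed, and the limiting covariance is efficient outside a boundary case. Finally, we prove that neither exponent in (3) can be improved by a uniformly root-$n$ consistent estimator. The cost is two conditions absent from their list: a bounded covariate density, and a Hölder continuous density of $T$ near the quantile.

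Section 2 describes the estimator and Section 3 states its properties. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 The proposed method

### 2.1 Background

Put $q(z)=x^T\beta_0$, $\Lambda(t|z)=-\log\{1-F(t|z)\}$ and $\Lambda_\tau=-\log(1-\tau)$. Model (2) says that $\Lambda(q(z)|z)=\Lambda_\tau$. We use this identity to produce polylogarithmically many independent estimates of $\beta_0$ with very small bias. We then combine them in a way that removes the skewness and the other non-normal features of their average, so that essentially only the bias remains.

Several ingredients are borrowed. The local hazard estimator is Aalen's (1980) least squares fit, localized as in Li and Doss (1995). Bias is removed by evaluating a Taylor series on independent subsamples, as in Koltchinskii and Li (2023). The last step samples from the positive part of a signed kernel, the device used by Lou, Bresler and Pananjady (2024) to map one location model into another. Our kernel is made unbiased by the Poisson product identity; see Beskos et al. (2006).

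### 2.2 Local estimation of the cumulative hazard

Fix an integer $D\ge\max(s,r)$. Nothing else about $s$ and $r$ needs to be known. Set
$$\ell=\lceil\log n\rceil,\quad a=d+11,\quad B=\ell^{6a},\quad N=\ell B,$$
$$m=\frac{n}{(\ell+3)N},\quad h=(\ell^8/m)^{1/d},\quad \rho=\ell^{3a}m^{-1/2}.$$

A *batch* is a run of unused observations whose length is an independent Poisson$(m)$ variable. A *cell* is a cube $Q\subset[-\ell,\ell]^d$ of the grid with mesh $h$. Let $\psi=\psi_Q$ be a basis of the polynomials of degree at most $D$, orthonormal under the uniform law on $Q$, with first entry 1. We obtain it by rescaling one fixed basis on the unit cube.

For a batch, a cell $Q$, and points $z,z_i\in Q$, define
$$\hat A_Q(t)=\ell^{-8}\sum_{z_i\in Q}\psi(z_i)\psi(z_i)^T1\{Y_i\ge t\},$$
$$W_i(t;z)=\ell^{-8}\psi(z)^T\hat A_Q(t)^{-1}\psi(z_i)1\{Y_i\ge t\}.$$
We set $W_i(t;z)=0$ unless $\hat A_Q(t)\succeq I/\ell$ and $Q$ contains at most $\ell^9$ points of the batch. The local estimator is
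$$\hat\Lambda(t|z)=\sum_{z_i\in Q}W_i(Y_i;z)\,\delta_i1\{Y_i\le t\}.\tag{4}$$

### 2.3 Computation

Every batch mentioned below is new.

**Step 1: selecting cells.** From one batch, call $Q$ a *candidate* if $\hat A_Q(-\infty)\succeq3I/\ell$. For a candidate, let $t_Q$ be the largest $t$ with $\hat A_Q(t)\succeq3I/\ell$. Let $\nu_Q$ be the empirical law of this batch's covariates in $Q$, let $z_Q$ be the first of them, and put $x_Q=(1,z_Q^T)^T$. *Keep* $Q$ if the average of $\hat\Lambda(t_Q-2/\ell\,|z_Q)$ over $B$ further batches is at least $\Lambda_\tau+1/\ell$.

From now on, sums over $Q$ run over the kept cells. For weights $w=(w_Q)$ and any later batch, put
$$U_Q(\beta)=\int\hat\Lambda(x^T\beta\wedge t_Q|z)\,\nu_Q(dz),\qquad 
\hat M_w(\beta)=h^d\sum_Qw_Qx_Q\{U_Q(\beta)-\Lambda_\tau\}.\tag{5}$$

**Step 2: a pilot.** With one batch and all weights equal to 1, let $\tilde\beta$ minimize $\|\hat M_1(\beta)\|$ over $n^{-1}\mathbb Z^p\cap[-\ell,\ell]^p$.

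**Step 3: weights and slope.** From $B$ batches, let $\hat V_Q$ be $\ell^8$ times the sample variance of $U_Q(\tilde\beta)$. Let $\hat\lambda_Q$ be the positive part of the average of $\ell\{\hat\Lambda(x_Q^T\tilde\beta+1/\ell\,|z_Q)-\Lambda_\tau\}$ over the same batches. Set $w_Q=\hat\lambda_Q/\hat V_Q$. From one more batch, let $\tilde\Gamma$ have columns $\{\hat M_w(\tilde\beta+\rho e_j)-\hat M_w(\tilde\beta)\}/\rho$, where $e_1,\dots,e_p$ are the unit vectors.

**Step 4: nearly unbiased roots.** Let $\Theta$ be the space of $\mathbb R^p$-valued polynomials of degree at most $D$ in $p$ variables, with a fixed norm. By the analytic implicit function theorem, for small $\theta\in\Theta$ the equation $u+\theta(u)=0$ has a unique small root
$$g(\theta)=\sum_{j\ge1}g_j(\theta,\dots,\theta),\qquad g_1(\theta)=-\theta(0).$$
The $g_j$ are symmetric $j$-linear maps with $\|g_j\|\le K^j$ for a constant $K$. They do not depend on the data.

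For a batch, let $\hat\theta\in\Theta$ interpolate
$$u\mapsto\tilde\Gamma^{-1}\hat M_w(\tilde\beta+\rho u)/\rho-u$$
at the nodes $\{u\in\{0,1,\dots\}^p:\sum_ju_j\le D\}$. Replace $\hat\theta$ by 0 if $\|\hat\theta\|>\ell^{-2a}$. A *group* of $\ell$ batches yields
$$b=\rho\Big\{\frac1\ell\sum_{i=1}^\ell g_1(\hat\theta_i)+\sum_{j=2}^\ell g_j(\hat\theta_1,\dots,\hat\theta_j)\Big\}.\tag{6}$$

**Step 5: the final draw.** From $B$ groups, let $\bar b$ be the mean of $b$ and $S$ the sample covariance matrix of $(n/N)^{1/2}b$. Put $\hat\Sigma=S+I/\ell$. Draw $N^*\sim$ Poisson$(N)$, compute $b_1,\dots,b_{N^*}$ from further groups, and set
$$\xi_j=n^{1/2}\hat\Sigma^{-1/2}(b_j-\bar b)/N.$$
With $\varphi$ the $N(0,I)$ density on $\mathbb R^p$, define
$$k(y)=\Big\{\prod_{j\le N^*}(1-\xi_j^T\nabla)\Big\}\varphi(y).\tag{7}$$
Draw $y^*$ from the density $k_+/\int k_+$, where $k_+=\max(k,0)$, and return
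$$\hat\beta=\tilde\beta+\bar b+n^{-1/2}\hat\Sigma^{1/2}y^*.\tag{8}$$
If the observations run out or a required quantity is undefined, return $\hat\beta=0$ and $\hat\Sigma=I$.

**Remark 1.** Given the data, $k$ is close to the normal density with mean $\sum\xi_j$ and covariance $I-\sum\xi_j\xi_j^T$, which is small. The draw therefore perturbs the average only slightly. The perturbation is shaped so that the expectation of $k$ is exactly a normal density.

## 3 Large sample properties

### 3.1 Notation and assumptions

Let $H(t|z)=P(Y\ge t\mid z)$. Let $\lambda(z)$ be the derivative of $\Lambda(\cdot|z)$ at $q(z)$. A function has *Hölder norm of order $\alpha$ at most $L$* if its derivatives of order less than $\alpha$ are bounded by $L$, and those of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$.

Fix $s>d/2$, $r>1$ and $L\ge1$. Let $\mathcal P=\mathcal P(s,r,L)$ be the class of laws for which the following hold on a Borel set $\mathcal Z$ with $P(z\in\mathcal Z)=1$.

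- **A1** $T$ and $C$ are independent given $z$, model (2) holds, and $\|\beta_0\|\le L$. The covariate has a Lebesgue density $\mu\le L$, and $E\|z\|^2\le L$.
- **A2** $F(\cdot|z)$ is continuous. For each $t$, $F(t|\cdot)$ extends to $\mathbb R^d$ with Hölder norm of order $s$ at most $L$.
- **A3** On $[q(z)-1/L,\,q(z)+1/L]$, the function $F(\cdot|z)$ has Hölder norm of order $r$ at most $L$.
- **A4** There is a set $\mathcal A\subset\mathcal Z\cap[-L,L]^d$ of Lebesgue measure at least $1/L$ on which $\lambda(z)\ge1/L$ and $\mu(z)H(q(z)+1/L\,|z)\ge1/L$.

For $s=2$, A2 corresponds to the condition that Wang and Wang (2009) place on $F$. Assumption A4 gives identifiability. For a fixed law, it holds for some $L$ whenever their rank condition A3 holds at $\beta_0$. Outside $\mathcal A$, all subjects may leave the study before the quantile.

To identify the limiting covariance we also use the following condition.

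- **A5** Almost surely, the upper endpoint of the conditional law of $C$ given $z$ differs from $q(z)$.

With the convention $1/\infty=0$, define
$$v(z)=\int_{-\infty}^{q(z)}\frac{\Lambda(dt|z)}{H(t|z)},\qquad J=E\Big\{xx^T\frac{\lambda(z)^2}{v(z)}\Big\}.\tag{9}$$
The matrix $J$ is finite because $v\ge\Lambda_\tau$, and it is positive definite by A4.

**Remark 2.** We call an estimator efficient if its limiting covariance is $J^{-1}$. The matrix $J$ is the semiparametric information when $F$ is restricted only by (2), by the usual score calculation. Multiplying the hazard by $1+\epsilon\zeta(t,z)$ gives a score with variance $E\int\zeta^2H\,d\Lambda$. It moves $\beta_0$ in direction $u$ when $\int_{-\infty}^{q(z)}\zeta\,d\Lambda=-\lambda(z)x^Tu$. By the Cauchy–Schwarz inequality, the smallest such variance is $u^TJu$. Without censoring, $v=\tau/(1-\tau)$ and $J^{-1}$ is the bound of Newey and Powell (1990). The proofs below do not use this interpretation.

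### 3.2 Consistency

**Theorem 1** *Let $s>d/2$ and $r>1$. The estimator (8) satisfies*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\big(n^{1/2}\|\hat\beta-\beta_0\|>M\big)=0.\tag{10}$$
*If $P\in\mathcal P$ also satisfies A5, then $\hat\Sigma\to J^{-1}$ in probability.*

### 3.3 Asymptotic normality and its accuracy

Let $Z\sim N(0,I)$ be independent of $\hat\Sigma$. We measure the error of the normal approximation by
$$\Delta_n(P)=d_{TV}\Big\{\big(\hat\Sigma,\ n^{1/2}(\hat\beta-\beta_0)\big),\ \big(\hat\Sigma,\ \hat\Sigma^{1/2}Z\big)\Big\},$$
where $d_{TV}$ is the total variation distance between the two laws. This quantity bounds the coverage error of every confidence set calibrated by treating $\hat\beta$ as $N(\beta_0,\hat\Sigma/n)$. Examples are one-sided intervals, ellipsoids and simultaneous intervals.

**Theorem 2** *Let $s>d/2$ and $r>1$. There are constants $\kappa=\kappa(d,D)$ and $K=K(d,D,s,r,L,\tau)$ such that, for $n\ge3$, the estimator (8) satisfies*
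$$\sup_{P\in\mathcal P}\Delta_n(P)\le K(\log n)^\kappa\big(n^{1/2-s/d}+n^{1/2-r/2}\big).\tag{11}$$
*In particular, $n^{1/2}(\hat\beta-\beta_0)\to N(0,J^{-1})$ in distribution for every $P\in\mathcal P$ satisfying A5.*

For $d=1$ and $s=2$, the bound is of order $n^{-1/2}$ when $r=2$ and $n^{-3/2}$ when $r\ge4$, up to logarithms. With enough smoothness it falls below any given power of $n$.

### 3.4 Optimality

**Theorem 3** *Let $s>d/2$, $r>1$ and $L\ge L_0(d,r,\tau)$. Let $(\hat\beta,\hat\Sigma)$ be any sequence of estimators, possibly randomized, that satisfies (10). Then, for some $c>0$ and all large $n$,*
$$\sup_{P\in\mathcal P}\Delta_n(P)\ge c\big\{n^{1/2-s/d}+n^{1/2-r/2}(\log n)^{-r}\big\}.\tag{12}$$
*The same bound holds if $\Delta_n(P)$ is replaced by the total variation distance from the law of $n^{1/2}(\hat\beta-\beta_0)$ to the set of all laws symmetric about the origin.*

Thus (12) also applies to approximation by any centered normal law, even one whose covariance depends on $n$ and $P$. The second term arises from uncensored laws with $T$, $C$ and $z$ mutually independent. When $r/2\le s/d$, smoothness of the censoring law therefore cannot improve the power of $n$ in (11).

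The second term can be avoided when only a hypothesized value $\beta$ is to be tested. Replace (6) by the group average of $-\tilde\Gamma^{-1}\hat M_w(\beta)$, projected onto the ball of radius $\ell^am^{-1/2}$. Run Step 5 with these statistics and set $Z_n(\beta)=n^{1/2}\hat\Sigma^{-1/2}\bar b+y^*$, or 0 if the procedure fails.

**Theorem 4** *Let $s>d/2$ and $r>1$. With constants as in Theorem 2,*
$$\sup_{P\in\mathcal P}d_{TV}\{Z_n(\beta_0),Z\}\le K(\log n)^\kappa n^{1/2-s/d}.$$
*If $P\in\mathcal P$ satisfies A5, then $Z_n(\beta_0+n^{-1/2}u)\to N(-J^{1/2}u,I)$ in distribution for each $u\in\mathbb R^p$.*

For $d=1$ and $s=2$, the chi-squared test based on $\|Z_n(\beta)\|^2$ thus has level error $n^{-3/2}$, up to logarithms, for every $r>1$.

## 4 Concluding remarks

Under A1–A4, the attainable accuracy of the normal approximation is governed by smoothness, and the order $n^{-1/2}$ is not a barrier. The construction is theoretical. It is randomized, and its logarithmic factors were chosen to keep the proofs short, which makes them far too large for practical sample sizes. We make no claim about numerical performance.

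We have not determined the exact logarithmic factor, and we have not treated discrete covariates. The first term of (12) uses censoring that is rough in $z$, and it may be improvable when the censoring law is smooth.

## 5 Appendix

Constants $K,c>0$ may depend on $(d,D,s,r,L,\tau)$, and exponents $\kappa$ only on $(d,D)$. They may change between occurrences, and $n$ is taken large. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$, uniformly over $\mathcal P$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Polynomially many such events hold together w.o.p.

Each step is analyzed conditionally on the earlier steps, on the events already shown to hold w.o.p. All covariate values are taken in $\mathcal Z$.

We may regard the sample as infinite. Indeed, $N^*\le(\ell+1)B$ w.o.p. In that case at most $\ell(\ell+2)B+2B+3\le(\ell+5/2)N$ batches are used, and that many batches contain fewer than $n$ observations w.o.p. Each batch is then a Poisson process, so its restrictions to different cells are independent.

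We use two elementary facts. First, for $z,z'$ in one cell,
$$|q(z)-q(z')|\le Kh,\quad \sup_t|F(t|z)-F(t|z')|\le Kh^{s\wedge1},\quad|\lambda(z)-\lambda(z')|\le Kn^{-c}.\tag{13}$$
For the last bound, A3 gives
$$(1-\tau)\lambda(z)=\{F(q(z)+\epsilon|z)-\tau\}/\epsilon+O(\epsilon^{(r-1)\wedge1}).$$
The numerator changes by $O(h^{s\wedge1})$ within a cell, so we may take $\epsilon=h^{(s\wedge1)/2}$.

Second, if $E$ is a subset of a fixed cube and has measure at least $c_1>0$, then
$$\int_Ef^2\ge c\int_{\rm cube}f^2\quad\text{for all polynomials $f$ of degree at most }D.\tag{14}$$
This holds because the measure of $\{|f|\le\epsilon\}$ tends to zero with $\epsilon$, uniformly over the compact unit sphere of such polynomials.

Put
$$A_Q(t)=E\hat A_Q(t)=h^{-d}\int_Q\psi\psi^TH(t|z)\mu(z)\,dz,\qquad\mu_Q=h^{-d}\int_Q\mu,\qquad q_Q=q(z_Q).$$
Call a batch *regular* if $\sup_{Q,t}\|\hat A_Q(t)-A_Q(t)\|\le\ell^{-3}$, the supremum being over all cells. We begin with five lemmas.

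**Lemma 1** *A batch is regular w.o.p., and $|\hat\Lambda|\le K\ell^2$ always. If the first batch is regular, then for each candidate $Q$, each $z\in Q$, each $t\le t_Q$ and each later batch,*
$$|E\hat\Lambda(t|z)-\Lambda(t|z)|\le K\ell^\kappa h^s.$$

*Proof.* As $t$ decreases, each entry of $\ell^8\{\hat A_Q(t)-A_Q(t)\}$ has independent centered increments, bounded jumps and total variance at most $K\ell^8$. By Bernstein's maximal inequality, its supremum exceeds $c\ell^5$ in absolute value with probability at most $2e^{-c\ell^2}$. A union bound proves regularity. The bound on $\hat\Lambda$ follows from $|W_i|\le K\ell^{-7}$ and the cap $\ell^9$ on the cell count.

For a candidate, $A_Q(t)\succeq2I/\ell$ when $t\le t_Q$. The first diagonal entry shows that $H(t_Q|z')\ge2/(L\ell)$ for some $z'\in Q$. By A2, the extension of $1-F(t|\cdot)$ is then at least $1/(L\ell)$ on all of $Q$, for every $t\le t_Q$. Hence $\Lambda(t|\cdot)\le\log(L\ell)$ on $Q$, and it is within $K\ell^\kappa h^s$ of a polynomial of degree at most $D$ there.

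Given the covariates of the later batch, the processes
$$\delta_i1\{Y_i\le t\}-\int_{-\infty}^t1\{Y_i\ge u\}\Lambda(du|z_i)$$
are orthogonal martingales. This needs only conditional independence and continuity of $F$. The weights are bounded and predictable, so $\hat\Lambda(t|z)$ has the same mean as its compensator
$$\sum_i\int_{-\infty}^tW_i(u;z)\,\Lambda(du|z_i).\tag{15}$$

In a regular batch, no weight is set to zero by the rule in Section 2.2 for $u\le t_Q$. Thus $\sum_iW_i(u;z)f(z_i)=f(z)$ for all polynomials $f$ of degree at most $D$. The weights are constant on each of at most $\ell^9+1$ intervals $(u_1,u_2]$ that partition $(-\infty,t]$. On each interval, apply the reproducing identity to the polynomial that approximates $\Lambda(u_2|\cdot)-\Lambda(u_1|\cdot)$. Summing over the intervals shows that (15) equals $\Lambda(t|z)+O(\ell^\kappa h^s)$. In any batch, (15) is $O(\ell^3)$, so irregular batches contribute negligibly. ∎

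Define $\alpha_Q=\int\psi\,d\nu_Q$ and
$$V_Q=\int_{-\infty}^{q_Q}\alpha_Q^TA_Q(t)^{-1}\alpha_Q\,\Lambda(dt|z_Q).$$

**Lemma 2** *The following hold w.o.p. after Step 1.*

(i) *Every kept cell satisfies $q_Q<t_Q-2/\ell$ and*
$$V_Q\ge\int_{-\infty}^{q_Q}\frac{\Lambda(dt|z_Q)}{A_Q(t)_{11}}\ge\frac{\Lambda_\tau}{\mu_Q}.\tag{16}$$

(ii) *There is a family $\mathcal G$ of kept cells in $[-L-1,L+1]^d$, of total volume at least $c$, on which $t_Q\ge q_Q+c$, $\lambda\ge c$ and $V_Q\le K$.*

(iii) *Uniformly over kept cells and $\|\beta-\beta_0\|\le n^{-1/3}$, we have $\ell^8\operatorname{Var}U_Q(\beta)=V_Q+O(1/\ell)$.*

*Proof.* By Lemma 1 and Hoeffding's inequality, the averages in Step 1 are within $o(1/\ell)$ of $\Lambda(t_Q-2/\ell\,|z_Q)$ w.o.p. This gives the first claim in (i). Inequality (16) follows from the Cauchy–Schwarz inequality, because the first entry of $\alpha_Q$ is 1.

For (ii), let $\mathcal G$ consist of the cells in which $\mathcal A$ occupies a fraction at least $\{2L(2L+2)^d\}^{-1}$. Their total volume is at least $1/(2L)$. By A4, (13) and (14), these cells have $A_Q(q_Q+1/(2L))\succeq cI$ and $\lambda\ge c$. Hence they are candidates, with $t_Q\ge q_Q+1/(2L)$ and $V_Q\le K$. By A3, $\Lambda(t_Q-2/\ell\,|z_Q)\ge\Lambda_\tau+c$, so they are kept.

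For (iii), $U_Q(\beta)$ equals $U=\int\hat\Lambda(q_Q|z)\,\nu_Q(dz)$ unless a survival time in the cell lies within $K(h+\ell n^{-1/3})$ of $q_Q$. This has probability $O(n^{-c})$, and both variables are $O(\ell^2)$. It therefore suffices to treat $U$.

The compensator of $U$ has variance $O(n^{-c})$, by the proof of Lemma 1. With $\bar W_i(t)=\int W_i(t;z)\,\nu_Q(dz)$, its martingale part has variance
$$E\sum_i\int_{-\infty}^{q_Q}\bar W_i(t)^2\,\Lambda(dt|z_i).$$
Summing over the intervals on which the weights are constant, and using (13), we may replace $\Lambda(dt|z_i)$ by $\Lambda(dt|z_Q)$ at a cost $O(n^{-c})$. In a regular batch,
$$\ell^8\sum_i\bar W_i(t)^2=\alpha_Q^T\hat A_Q(t)^{-1}\alpha_Q,\qquad\|\hat A_Q(t)^{-1}-A_Q(t)^{-1}\|\le1/\ell.$$
Since $\Lambda(q_Q|z_Q)=\Lambda_\tau$, claim (iii) follows. ∎

Let $M_w$ be defined by (5) with $\Lambda$ in place of $\hat\Lambda$. Suppose that $0\le w_Q\le K$. By Lemma 1,
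$$\sup_\beta\|E\hat M_w(\beta)-M_w(\beta)\|\le K\ell^\kappa h^s=o(m^{-1/2}),\tag{17}$$
where the last step uses $s>d/2$. The sum (5) has at most $(2\ell/h)^d$ independent terms, each $O(h^d\ell^3)$. Their squared bounds add up to $O(\ell^{d+14}/m)$. Hoeffding's inequality therefore gives, for each $\beta$,
$$\|\hat M_w(\beta)-M_w(\beta)\|\le\ell^{a-2}m^{-1/2}\quad\text{w.o.p.}\tag{18}$$

On the ball $\|\beta-\beta_0\|\le\ell^{-3}$, the truncation at $t_Q$ is inactive by Lemma 2(i). By A3, $M_w$ has Hölder norm of order $r$ at most $K\ell^\kappa$ there. Moreover $M_w(\beta_0)=0$. By (13), its Jacobian at $\beta_0$ is $\Gamma+O(n^{-c})$, where we define
$$\Gamma=h^d\sum_Qw_Q\lambda(z_Q)x_Qx_Q^T,\qquad\Omega=h^d\sum_Qw_Q^2V_Qx_Qx_Q^T.$$
Consequently,
$$M_w(\beta)=\{\Gamma+O(n^{-c})\}(\beta-\beta_0)\quad\text{for }\|\beta-\beta_0\|\le n^{-1/3}.\tag{19}$$

**Lemma 3** *The following hold w.o.p. after Step 3.*

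(i) $\|\tilde\beta-\beta_0\|\le\ell^{a-1}m^{-1/2}$.

(ii) *Uniformly over kept cells, $\hat\lambda_Q=\lambda(z_Q)+o(1)$, $\hat V_Q/V_Q=1+o(1)$ and $w_Q\le K\mu_Q$.*

(iii) *$cI\preceq\Gamma\preceq KI$, $\Omega\preceq KI$ and $\|\tilde\Gamma-\Gamma\|\le K\ell^{-2a-2}$.*

*Proof.* Put $\gamma=\beta-\beta_0$ and $R_Q(z)=\Lambda(x^T\beta\wedge t_Q|z)-\Lambda_\tau$. In every kept cell,
$$(x^T\gamma)R_Q(z)\ge0,\qquad|R_Q(z)|\le K\ell^\kappa(\|\gamma\|\wedge1).$$
In the cells of $\mathcal G$, A3 and Lemma 2(ii) give
$$|R_Q(z)|\ge c(|x^T\gamma|\wedge1)\ge c|x^T\gamma|/(1+\|\gamma\|).$$
Let $M^\circ=h^d\sum_Q\int xR_Q\,d\nu_Q$. Apply (14) to $x^T\gamma$ on the union of the cells in $\mathcal G$; replacing Lebesgue measure on each cell by $h^d\nu_Q$ costs $O(h\|\gamma\|^2)$. We obtain $\gamma^TM^\circ\ge c\|\gamma\|^2/(1+\|\gamma\|)$. Also $\|M_1(\beta)-M^\circ\|\le K\ell^\kappa h(\|\gamma\|\wedge1)$. Hence
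$$\|M_1(\beta)\|\ge c(\|\beta-\beta_0\|\wedge1)\quad\text{for all }\beta.$$
Inequality (18) holds on the whole grid w.o.p., and $\|M_1\|\le K\ell^\kappa/n$ at the grid point nearest to $\beta_0$. So $\|M_1(\tilde\beta)\|\le3\ell^{a-2}m^{-1/2}$, which proves (i).

By Hoeffding's inequality, the sampling errors in $\hat V_Q$ and $\hat\lambda_Q$ are $O(\ell^{13}B^{-1/2})$ w.o.p. Part (ii) now follows from Lemmas 1 and 2, A3 and (16).

Both $w_Q\lambda(z_Q)$ and $w_Q^2V_Q$ are at most $K\mu_Q$, so $E\|z\|^2\le L$ bounds $\Gamma$ and $\Omega$ from above. The cells in $\mathcal G$ and (14) bound $\Gamma$ from below. The bound on $\tilde\Gamma$ follows from (18) and (19). ∎

**Lemma 4** *Conditionally on Steps 1–3, the statistic (6) satisfies $(n/N)^{1/2}\|b\|\le\ell^{a+1}$ and*
$$\|Eb-(\beta_0-\tilde\beta)\|\le K\ell^\kappa(h^s+\rho^r),\qquad(n/N)\operatorname{Cov}(b)=\Gamma^{-1}\Omega\Gamma^{-1}+o(1).$$

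*Proof.* The truncation of $\hat\theta$ gives $\|b\|\le K\rho\ell^{-2a}=K\ell^am^{-1/2}$. As $n/N=(\ell+3)m$, the first claim follows.

Let $\Pi$ be the Taylor polynomial of $M_w$ at $\beta_0$ of degree $\lceil r\rceil-1$. Put
$$\theta^*(u)=\tilde\Gamma^{-1}\Pi(\tilde\beta+\rho u)/\rho-u,\qquad u_0=(\beta_0-\tilde\beta)/\rho.$$
Then $\theta^*\in\Theta$, $u_0+\theta^*(u_0)=0$ and $\|u_0\|\le\ell^{-2a-1}$. Evaluating at the nodes, (18), (19) and Lemma 3 show that $\|\theta^*\|\le K\ell^{-2a-1}$. The same bound holds w.o.p. for $\hat\theta$ before truncation. In particular, $g(\theta^*)=u_0$.

Before truncation, $\hat\theta$ is bounded by a power of $n$, so truncation changes its first two moments negligibly. Write $\bar\theta=E\hat\theta$. Applying (17) and Taylor's theorem at the nodes gives
$$\|\bar\theta-\theta^*\|\le K\ell^\kappa(h^s+\rho^r)/\rho.$$
The batches in a group are independent, so multilinearity yields
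$$Eb=\rho\sum_{j\le\ell}g_j(\bar\theta,\dots,\bar\theta).$$
This differs from $\rho g(\bar\theta)$ by at most $\rho\sum_{j>\ell}(K\ell^{-2a})^j$, which is negligible. Since $g$ is Lipschitz near 0, the bias bound follows.

The terms of (6) with $j\ge2$ total $O(\rho\ell^{-4a})=o\{(\ell m)^{-1/2}\}$. Apart from truncation, the linear term is the group average of $-\tilde\Gamma^{-1}\hat M_w(\tilde\beta)$. Independence of the cells, the identity $mh^d=\ell^8$, Lemma 2(iii) and (16) give $m\operatorname{Cov}\hat M_w(\tilde\beta)=\Omega+o(1)$. This proves the covariance formula. ∎

**Lemma 5** *Let $R$ exceed a constant depending only on $p$. Let $\xi_1,\xi_2,\dots$ be i.i.d. in $\mathbb R^p$ and independent of $N^*\sim$ Poisson$(N)$. Suppose that*
$$\|\xi_1\|\le R^{-10},\qquad NE\xi_1\xi_1^T\preceq(1-2/R)I.$$
*If $y^*$ is drawn from $k_+/\int k_+$, with $k$ as in (7), then its law is within $e^{-R^2/10}$ of $N(\vartheta,I)$ in total variation, where $\vartheta=NE\xi_1$.*

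*Proof.* For $\omega\in\mathbb C^p$, integration by parts gives
$$\int e^{\omega^Ty}k(y)\,dy=e^{\omega^T\omega/2}\prod_j(1+\omega^T\xi_j).$$
In particular $\int k=1$. For real $u$, the Poisson generating function gives
$$E\prod_j(1+iu^T\xi_j)=e^{iu^T\vartheta},\qquad E\prod_j|1+iu^T\xi_j|^2=e^{NE(u^T\xi_1)^2}\le e^{(1-2/R)\|u\|^2}.$$
By Fourier inversion and Plancherel's theorem,
$$Ek(y)=\varphi(y-\vartheta),\qquad E\int k^2\le R^{p/2}.\tag{20}$$

Put $G=I-\sum\xi_j\xi_j^T$, and let $\mathcal E$ be the event $G\succeq I/R$. Each entry of $\sum\xi_j\xi_j^T$ is compound Poisson, with jumps and variance at most $R^{-20}$. Bernstein's inequality gives $P(\mathcal E^c)\le e^{-R^{17}}$.

We next bound the negative part $k_-$ on $\mathcal E$. Let $\sigma=\sum\xi_j$ and
$$\Psi(\omega)=e^{\omega^T\omega/2}\prod_j(1+\omega^T\xi_j)e^{-\omega^T\xi_j}.$$
For every real vector $v$,
$$k(\sigma+y)=(2\pi)^{-p}\int\Psi(v+iu)e^{-(v+iu)^Ty}\,du.\tag{21}$$
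For complex $\zeta$ we have $|1+\zeta|^2\le\exp(2\operatorname{Re}\zeta+|\zeta|^2)$. Hence
$$|\Psi(v+iu)|\le\exp\{\|v\|^2-\|u\|^2/(2R)\}.\tag{22}$$
Taking $v=y/2$ gives $|k(\sigma+y)|\le R^{p/2}e^{-\|y\|^2/4}$.

For $\|y\|\le R$, take instead $v=G^{-1}y$, so that $\|v\|\le R^2$. If $\|u\|\le R^3$ and $\omega=v+iu$, then $\sum_j|\omega^T\xi_j|^3\le8/R$. Expanding the logarithms shows that the integrand in (21) equals
$$\exp(-v^TGv/2-u^TGu/2)\{1+O(1/R)\}.$$
This range of $u$ contributes at least $ce^{-R^4/2}$ to the real part of the integral. By (22), the remaining range contributes at most $KR^{p/2}e^{R^4-R^5/4}$ in absolute value. Thus $k(\sigma+y)>0$ for $\|y\|\le R$. Together with the tail bound, this gives $\int k_-\le e^{-R^2/9}$ on $\mathcal E$.

Finally, $k-k_+/\int k_+\le k_+(1-1/\int k_+)$. The right side lies between 0 and $|k|$, and its integral is $\int k_-$. By (20), the total variation distance is therefore at most
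$$P(\|Z\|>R)+E\Big(1_{\mathcal E}\int k_-\Big)+E\Big(1_{\mathcal E^c}\int_{\|y-\vartheta\|\le R}|k|\Big).$$
By the Cauchy–Schwarz inequality and (20), the last term is at most $\{KR^{3p/2}P(\mathcal E^c)\}^{1/2}$. The sum is at most $e^{-R^2/10}$. ∎

**Proof of Theorems 1 and 2.** By Lemma 4 and Hoeffding's inequality, w.o.p. both $S$ and $(n/N)E(b-\bar b)(b-\bar b)^T$ are within $K\ell^{2a+3}B^{-1/2}\le\ell^{-2}$ of $(n/N)\operatorname{Cov}(b)$. The expectation here is over a new group, with $\bar b$ fixed. Therefore
$$\hat\Sigma=\Gamma^{-1}\Omega\Gamma^{-1}+o(1),\qquad I/\ell\preceq\hat\Sigma\preceq KI,\tag{23}$$
and
$$NE\xi_1\xi_1^T\preceq(1-c/\ell)I,\qquad\|\xi_1\|\le2\ell^{a+1}B^{-1/2}\le\ell^{-20}.$$

Apply Lemma 5 with $R=\ell^2$, conditionally on everything that precedes the draw of $N^*$. This conditioning fixes $\hat\Sigma$. Up to a negligible total variation error, $n^{1/2}\hat\Sigma^{-1/2}(\hat\beta-\beta_0)$ is normal with covariance $I$ and mean
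$$n^{1/2}\hat\Sigma^{-1/2}\{Eb-(\beta_0-\tilde\beta)\}.$$
The norm of this mean bounds the distance of that normal law from $N(0,I)$. By Lemma 4, it is at most $K\ell^\kappa n^{1/2}(h^s+\rho^r)$. This proves (11) for large $n$, and enlarging $K$ covers the remaining $n$. Together, (11) and (23) give (10).

It remains to show that $\Gamma\to J$ and $\Omega\to J$ under A5. Fix $P$ and any sequence of outcomes in the events above. The two matrices are Lebesgue integrals of the step functions
$$w_Q\lambda(z_Q)x_Qx_Q^T\quad\text{and}\quad w_Q^2V_Qx_Qx_Q^T,\tag{24}$$
where $Q$ is the cell containing $z$, and the functions vanish off the kept cells. Both are bounded by $K\mu_Q(1+\|z\|^2)$. These bounds converge almost everywhere, and their integrals converge to the integral of the limit. By generalized dominated convergence, it suffices to show that (24) tends to $xx^T\lambda(z)^2\mu(z)/v(z)$ almost everywhere.

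By Lebesgue's differentiation theorem, for almost every $z$ we have $\mu_Q\to\mu(z)$ and $A_Q(t)\to\mu(z)H(t|z)I$ for $t=-\infty$ and all rational $t$. By monotonicity, the same holds at each continuity point of $H(\cdot|z)$. If $\mu(z)=0$ or $\lambda(z)=0$, then (24) tends to zero by Lemma 3(ii), (13) and (16). Otherwise A5 leaves two cases.

Suppose first that the censoring endpoint is below $q(z)$. Choose a rational $t_1$ strictly between them. Then $v(z)=\infty$. Along those $n$ for which $Q$ is kept, (16) gives
$$V_Q\ge\{\Lambda_\tau-\Lambda(t_1|z_Q)\}/A_Q(t_1)_{11}\to\infty.$$
So (24) tends to zero, as required.

Suppose next that the endpoint is above $q(z)$. Choose a rational $t_1>q(z)$ with $H(t_1|z)>0$. Eventually $Q$ is a candidate with $t_Q\ge t_1$, and it is kept because $\Lambda(t_1|z)>\Lambda_\tau$. The vector $\alpha_Q$ is the first column of the first batch's $\hat A_Q(-\infty)$ divided by its first entry, so it tends to the first unit vector.

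The functions $t\mapsto\alpha_Q^TA_Q(t)^{-1}\alpha_Q$ are monotone and uniformly bounded on $(-\infty,t_1]$. They converge to $1/\{\mu(z)H(t|z)\}$ outside a countable set. Integration by parts and (13) allow us to replace $\Lambda(dt|z_Q)$ in $V_Q$ by the atomless measure $\Lambda(dt|z)$. Dominated convergence gives $V_Q\to v(z)/\mu(z)$. By Lemma 3(ii), (24) has the required limit.

Now (23) gives $\hat\Sigma\to J^{-1}$ in probability, and (11) gives the normal limit. ∎

**Proof of Theorem 3.** Let $\Delta$ be the supremum over $\mathcal P$ of the distance to the symmetric laws. Since $\hat\Sigma^{1/2}Z$ is symmetric, it suffices to bound $\Delta$ from below.

Choose $M$ so that the probabilities in (10) are at most $1/8$ for large $n$. Constants in this proof may depend on $M$. Put $\omega=1/(2M)$ and
$$\chi(P)=E_P\exp\{i\omega n^{1/2}(\hat\beta_1-\beta_{01})\},$$
where the subscript 1 denotes the intercept. For every $P\in\mathcal P$,
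$$\operatorname{Re}\chi\ge\tfrac78\cos\tfrac12-\tfrac18>\tfrac12,\qquad|\operatorname{Im}\chi|\le2\Delta,\qquad|\arg\chi|\le4\Delta.\tag{25}$$
In both constructions below, $z$ is uniform on $[0,1]^d$ and all slopes are zero.

*The covariate term.* We compare two mixtures over random signs, in the manner of Robins et al. (2009). Here the distance between the mixtures must be small relative to a shift that itself tends to zero.

Fix a small $\epsilon>0$, and divide $[0,1]^d$ into $G^d$ equal cubes with $G=\lceil(n/\epsilon)^{1/d}\rceil$. Take a smooth function with values in $[0,1]$ and compact support in $(0,1)^d$ that equals 1 outside a set of measure $\epsilon$. Let $\zeta(z)$ consist of its rescaled copies on the small cubes. Let $\sigma(z)$ be constant on each cube, with independent uniform signs. Put
$$u=\tau/3,\qquad e(t)=u^{-1}\big(1\{0\le t<u\}-1\{u\le t<2u\}\big),$$
$$\eta=c_\epsilon G^{-s},\qquad\gamma=\frac12-\frac{\eta}{4(1-u)}.$$
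In both of the following families, $T\in[0,1]$ and $C\in\{u,2\}$ are independent given $z$.

- In family 1, $T$ has density $1+\eta\sigma(z)\zeta(z)e(t)$, and $P(C=2|z)=1/2+\sigma(z)/4$. The intercept is $\tau$.
- In family 0, $T$ has density 1 on $[0,u)$ and $\{1/2+\eta e(t)/4\}/\gamma$ on $[u,1]$, and $P(C=2|z)=\gamma+\sigma(z)/4$. The intercept is $q_0=\tau+(1-\tau)\eta/\{2(1-u)\}$.

For small $c_\epsilon$, the Hölder norms in A2 are at most 2. Also $F$ is linear near the quantile, with slope tending to 1. All these laws therefore lie in $\mathcal P$ when $L\ge L_0$ and $n$ is large.

Given $z$ and $\sigma$, the log likelihood ratio of one observation $(Y,\delta)$ between the two families is at most $K_\tau\eta$ in absolute value. Here $K_\tau$ denotes a constant depending only on $\tau$. If $\zeta(z)=1$, the two laws coincide after averaging over the sign. Indeed, both have failure subdensity 1 on $[0,u)$ and $1/2+\eta e(t)/4$ on $[u,1]$, and both censor the remaining mass at $u$.

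Given all covariates, the two mixtures factor over the cubes. A cube with $j$ observations has log likelihood ratio at most $K_\tau j\eta$ in absolute value, so it contributes at most $K_\tau j^2\eta^2$ to the squared Hellinger distance. It contributes zero if $j=1$ and $\zeta=1$ at that observation.

The expected sum of $j^21\{j\ge2\}$ over the cubes is at most $2n^2/G^d\le2n\epsilon$. The expected number of observations with $\zeta\ne1$ is at most $n\epsilon$. The total variation distance between the mixtures is thus at most $K_\tau\eta(n\epsilon)^{1/2}$.

Let $\vartheta=\omega n^{1/2}(q_0-\tau)$, which tends to zero because $s>d/2$. By (25), the mean of $\sin\{\omega n^{1/2}(\hat\beta_1-\tau)\}$ is at most $2\Delta$ throughout family 1. It is at least $\vartheta/4-2\Delta$ throughout family 0. Hence
$$\vartheta/4\le4\Delta+2K_\tau\eta(n\epsilon)^{1/2}.$$
Choosing $\epsilon$ small in terms of $\omega$ and $\tau$ gives $\Delta\ge cn^{1/2}\eta\ge cn^{1/2-s/d}$.

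*The time term.* The idea is that the law of any estimator depends analytically on a linear parameter, while the quantile need not.

Let $C$ be uniform on $[2,3]$, and let $T$, $C$ and $z$ be independent. Now let $\zeta$ be a fixed smooth function with compact support in $(0,1)$ that equals 1 near $\tau$. For a small constant $\epsilon$, put $j=\lceil r\log_2n\rceil$ and $\nu=\pi jn^{1/2}/\epsilon$. For $v\in[-1,1]$, give $T$ the distribution function
$$F_v(t)=t+\zeta(t)\big[\nu^{-r}\cos\{\nu(t-\tau)\}-vn^{-1/2}\big],\qquad0\le t\le1.$$
Its density $f_v$ tends to 1 uniformly, since $r>1$. Its Hölder norm of order $r$ on $[0,1]$ is bounded in terms of $r$ and $\zeta$. So these laws $P_v$ lie in $\mathcal P$ for $L\ge L_0$ and large $n$. Their quantiles satisfy $|q_v-\tau-vn^{-1/2}|\le\nu^{-r}$.

Since $f_v$ is affine in $v$, the function
$$\Phi(v)=e^{-i\omega v}E_v\exp\{i\omega n^{1/2}(\hat\beta_1-\tau)\}$$
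extends to an entire function. For complex $v$ with $|v|\le1$, the Cauchy–Schwarz inequality and $\int\zeta'=0$ give
$$|\Phi(v)|\le e^\omega\Big(\int|f_v|\Big)^n\le e^\omega\Big(1+\frac1n\int\frac{\zeta'^2}{f_0}\Big)^{n/2}\le K,$$
with $K$ independent of $\epsilon$. For real $v$,
$$\Phi(v)=\exp\{i\omega n^{1/2}(q_v-\tau-vn^{-1/2})\}\,\chi(P_v).\tag{26}$$

By (25), $\operatorname{Re}\Phi(0)\ge2/5$ for large $n$. By Cauchy's estimate, we can fix $\epsilon$ so that $\operatorname{Re}\Phi\ge1/4$ on $|v|\le4\epsilon$. The principal logarithm of $\Phi$ is then analytic and bounded on that disc. Truncating its Taylor series shows that, on $[-2\epsilon,2\epsilon]$, the function $\arg\Phi$ is within $K2^{-j}$ of a real polynomial of degree at most $j-1$.

The points $v_l=n^{1/2}\{l\pi/\nu+(-1)^l\nu^{-r}\}$, $l=0,\dots,j$, are increasing and lie in this interval. They satisfy $q_{v_l}=\tau+l\pi/\nu$. By (25) and (26),
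$$|\arg\Phi(v_l)+(-1)^l\omega n^{1/2}\nu^{-r}|\le4\Delta.$$
A polynomial of degree at most $j-1$ cannot alternate strictly in sign at $j+1$ points. Hence $\omega n^{1/2}\nu^{-r}\le4\Delta+K2^{-j}$. As $2^{-j}\le n^{-r}$, we obtain $\Delta\ge cn^{1/2-r/2}(\log n)^{-r}$. Averaging the two lower bounds proves (12). ∎

**Proof of Theorem 4.** Let $\beta=\beta_0+n^{-1/2}u$ with $u$ fixed, and let $b$ now denote the modified group statistic. By (18) and (19), the projection is inactive w.o.p. Hence (17) gives
$$Eb=-\tilde\Gamma^{-1}M_w(\beta)+O(\ell^\kappa h^s).$$
The size bound in Lemma 4 holds by the projection. The covariance formula in that lemma holds by Lemma 2(iii), applied at $\beta$.

The argument for Theorem 2 now gives (23). It also shows that, conditionally and up to a negligible total variation error, $Z_n(\beta)$ has law $N(n^{1/2}\hat\Sigma^{-1/2}Eb,I)$. For $u=0$ we have $M_w(\beta_0)=0$, which proves the first claim. Under A5, (19) and Lemma 3 give $n^{1/2}Eb\to-u$, while $\hat\Sigma\to J^{-1}$. This proves the second claim. ∎
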